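\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bI}{\mathbb{I}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A short proof that classical shadows converge\\ in the local quantum $W_1$ distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A classical shadow is an unbiased estimate of an $n$-qubit state computed from one random measurement. De Palma, Klein and Pastorello [arXiv:2309.08426] proved that the mean of $O\left(w^{-2}\left(\log\frac1\delta+\log\frac1w\log n\right)\right)$ Pauli shadows is within normalized local quantum $W_1$ distance $w$ of the state with probability at least $1-\delta$. We give a short, self-contained proof of this theorem. One tail bound, read off from the eigenvalues $2$ and $-1$ of a single-qubit shadow, controls the marginals of all sizes, with no shadow norm, no estimates of individual Pauli coefficients and no cutoff on the locality. The proof also removes the factor $\log\frac1w$: it is enough to take $162\,w^{-2}\ln\frac{2n}{\delta}$ shadows.
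\end{abstract}

\section{Introduction}

The cost of learning a quantum state depends on how the error is measured. In the trace distance, an arbitrary state of $n$ qubits can be learned only from exponentially many copies \cite{haah}. If one asks only for the marginals on regions of bounded size, a number of copies logarithmic in $n$ is enough, and the classical shadow protocol achieves this by measuring each qubit in a random Pauli basis \cite{HKP,HKTAP}.

De Palma, Klein and Pastorello \cite{DKP} expressed this local accuracy through a single metric. Their local quantum $W_1$ distance, a variant of the quantum Wasserstein distance of \cite{DMTL}, takes into account the marginals on all regions and discounts those of size $l$ by a penalty $c_l$. Their main theorem \cite[Theorem 4.1]{DKP} concerns the penalties $c_l=c^{l-1}/l$ with $c>\sqrt{10}$. It states that, for every state $\rho$, the empirical mean $\hat\rho$ of
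\begin{equation}\label{eq:old}
N=O\left(\frac{\log\frac1\delta+\log\frac1w\log n}{w^2}\right)
\end{equation}
classical shadows satisfies $\frac1n\|\hat\rho-\rho\|_{W_1\mathrm{loc}}\le w$ with probability at least $1-\delta$.

The proof in \cite{DKP}, which is the only one we know of, first reduces the problem to the marginals by linear programming duality. It then introduces a cutoff $k$. Each Pauli operator of weight at most $k$ is estimated, with a tolerance that depends on its weight, by combining the shadow norm bounds of \cite{HKP} with Bernstein's inequality. These errors are summed to control the regions with at most $k$ qubits. A second argument controls the larger regions, and $k$ is finally tuned to $w$.

Here we treat every region by the same argument. The marginal of a shadow on $l$ qubits has Hilbert--Schmidt norm $5^{l/2}$ and trace norm $3^l$. The first value bounds the mean of the trace-norm error by $\sqrt{10^l/N}$, and the second bounds the scale of its fluctuations by $\sqrt{9^l/N}$. Since $9<10$, the failure probabilities decay in $l$ fast enough to be summed over all $2^n-1$ nonempty regions. This proves the theorem for every $c\ge\sqrt{10}$, with an absolute constant and without the factor $\log\frac1w$.

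The closest earlier argument is that of Yu \cite{Yu}, who analyzed Pauli tomography by a second moment bound followed by McDiarmid's inequality \cite{McD}. We borrow this scheme, and we take the reduction to the marginals from \cite{DKP}. What we add is the use of McDiarmid's inequality in the trace norm, where the gap between $9$ and $10$ appears and makes the cutoff unnecessary. Every ingredient is proved below.

Sections \ref{sec:W1} and \ref{sec:shadows} recall the distance and the shadows, with one elementary lemma for each. Section \ref{sec:conv} contains the theorem and its proof, and Section \ref{sec:concl} some closing comments. Appendix \ref{app:related} gives further credit to earlier work, and Appendix \ref{app:lem} recalls the textbook proof of McDiarmid's inequality.

\section{The local quantum \texorpdfstring{$W_1$}{W1} distance}\label{sec:W1}

\subsection{Notation}

A \emph{region} is a subset $\Lambda$ of the set of qubits $[n]=\{1,\ldots,n\}$. We write $\mathcal O_\Lambda$ for the self-adjoint operators on the qubits in $\Lambda$, extended by the identity on the other qubits when needed. The marginal of $A\in\mathcal O_{[n]}$ on $\Lambda$ is $A_\Lambda=\Tr_{\Lambda^c}A$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For an operator on $l$ qubits, the Cauchy--Schwarz inequality gives $\|A\|_1^2\le2^l\|A\|_2^2$.

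\subsection{From the distance to the marginals}

\begin{defn}[Local quantum norm and local quantum $W_1$ norm \cite{DKP}]
Fix penalties $1=c_1\le\ldots\le c_n$. For $H\in\mathcal O_{[n]}$ and for traceless $\Delta\in\mathcal O_{[n]}$, set
\begin{align}
\|H\|_{\mathrm{loc}}&=2\min\left\{\max_{x\in[n]}\sum_{\Lambda\ni x}c_{|\Lambda|}\|H^{(\Lambda)}\|_\infty\;:\;H=\sum_{\Lambda\subseteq[n]}H^{(\Lambda)},\ H^{(\Lambda)}\in\mathcal O_\Lambda\right\},\\
\|\Delta\|_{W_1\mathrm{loc}}&=\max\left\{\Tr[\Delta H]\;:\;H\in\mathcal O_{[n]},\ \|H\|_{\mathrm{loc}}\le1\right\}.
\end{align}
\end{defn}

The next bound is part of \cite[Proposition 2.6]{DKP}. It can be obtained directly from the definition.

\begin{lem}\label{lem:marg}
Let $\Delta\in\mathcal O_{[n]}$ be traceless. If $\|\Delta_\Lambda\|_1\le2w\,|\Lambda|\,c_{|\Lambda|}$ for every nonempty region $\Lambda$, then $\|\Delta\|_{W_1\mathrm{loc}}\le nw$.
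\end{lem}

\begin{proof}
Take an optimal decomposition of an observable $H$ with $\|H\|_{\mathrm{loc}}\le1$. The term $H^{(\emptyset)}$ is a multiple of the identity and does not contribute to $\Tr[\Delta H]$. Hence
\begin{equation*}
\Tr[\Delta H]\le\sum_{\Lambda\ne\emptyset}\|\Delta_\Lambda\|_1\,\|H^{(\Lambda)}\|_\infty\le w\sum_{x\in[n]}2\sum_{\Lambda\ni x}c_{|\Lambda|}\|H^{(\Lambda)}\|_\infty\le nw\,.\qedhere
\end{equation*}
\end{proof}

\section{Classical shadows}\label{sec:shadows}

The \emph{Pauli measurement primitive} measures on each qubit one of the Pauli matrices $X,Y,Z$, chosen uniformly and independently. Let $Q_x\in\{\pm X,\pm Y,\pm Z\}$ be the matrix measured on the qubit $x$, multiplied by the outcome. The observed eigenprojector is then $\pi_x=(\bI+Q_x)/2$, and on the state $\rho$ the record $(Q_1,\ldots,Q_n)$ has probability $\Tr\left[\rho\bigotimes_x\frac{\bI+Q_x}{6}\right]$.

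\begin{defn}[Classical shadow \cite{HKP}]
The classical shadow of $\rho$ produced by this measurement is the random operator
\begin{equation}\label{eq:shadow}
\sigma=\bigotimes_{x\in[n]}\left(3\pi_x-\bI\right)=\bigotimes_{x\in[n]}\frac{\bI+3Q_x}{2}\,.
\end{equation}
\end{defn}

We need only the following standard facts.

\begin{lem}\label{lem:shadow}
We have $\Tr\,\sigma=1$ and $\bE\,\sigma=\rho$. For every record and every region $\Lambda$,
\begin{equation}\label{eq:norms}
\|\sigma_\Lambda\|_1=3^{|\Lambda|}\,,\qquad\|\sigma_\Lambda\|_2^2=5^{|\Lambda|}\,.
\end{equation}
\end{lem}

\begin{proof}
Each factor in \eqref{eq:shadow} has eigenvalues $2$ and $-1$, hence trace $1$, trace norm $3$ and squared Hilbert--Schmidt norm $5$. So $\sigma_\Lambda$ is the tensor product of the factors in $\Lambda$, which gives $\Tr\,\sigma=1$ and \eqref{eq:norms}. Next, every $2\times2$ matrix $A$ satisfies
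\begin{equation}
\sum_{Q\in\{\pm X,\pm Y,\pm Z\}}\Tr\left[A\,\frac{\bI+Q}{6}\right]\frac{\bI+3Q}{2}=\frac12\sum_{P\in\{\bI,X,Y,Z\}}\Tr[AP]\,P=A\,.
\end{equation}
The map $\rho\mapsto\bE\,\sigma$ is the $n$-th tensor power of this linear map, so it is the identity.
\end{proof}

\section{Convergence in the local quantum \texorpdfstring{$W_1$}{W1} distance}\label{sec:conv}

\begin{thm}\label{thm:main}
Let $c\ge\sqrt{10}$ and $c_l=c^{l-1}/l$ for $l\in[n]$. Let $\rho$ be any state of $n$ qubits, and let $\hat\rho=\frac1N\sum_{i=1}^N\sigma_i$ be the mean of $N$ independent classical shadows of $\rho$. If $w>0$, $0<\delta<1$ and
\begin{equation}\label{eq:N}
N\ge\frac{162}{w^2}\,\ln\frac{2n}{\delta}\,,
\end{equation}
then $\frac1n\|\hat\rho-\rho\|_{W_1\mathrm{loc}}\le w$ with probability at least $1-\delta$.
\end{thm}

\begin{proof}
Let $\Delta=\hat\rho-\rho$. Fix a region $\Lambda$ of size $l\ge1$ and set $t=w\,c^{l-1}$, so that $t^2\ge w^2\,10^{l-1}$.

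By Lemma \ref{lem:shadow}, $\Delta_\Lambda$ is the average of $N$ independent copies of the centered operator $\sigma_\Lambda-\rho_\Lambda$. The cross terms in $\bE\|\Delta_\Lambda\|_2^2$ therefore vanish, and since $Nw^2\ge10$,
\begin{equation}\label{eq:mean}
\left(\bE\|\Delta_\Lambda\|_1\right)^2\le2^l\,\bE\|\Delta_\Lambda\|_2^2=2^l\,\frac{5^l-\|\rho_\Lambda\|_2^2}{N}\le\frac{10^l}{N}\le t^2\,.
\end{equation}
By \eqref{eq:norms} and the triangle inequality, replacing one shadow changes $\|\Delta_\Lambda\|_1$ by at most $2\cdot3^l/N$. McDiarmid's inequality (Lemma \ref{lem:McD}) and \eqref{eq:mean} now give
\begin{equation}\label{eq:tail}
\bP\left[\|\Delta_\Lambda\|_1>2t\right]\le\exp\left(-\frac{Nt^2}{2\cdot9^l}\right)\le\exp\left(-\frac{Nw^2}{18}\left(\frac{10}{9}\right)^{l-1}\right)\le\left(\frac{\delta}{2n}\right)^l,
\end{equation}
where the last step uses \eqref{eq:N} and $\left(\frac{10}{9}\right)^{l-1}\ge1+\frac{l-1}{9}\ge\frac l9$.

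There are at most $n^l$ regions of size $l$. So, outside an event of probability at most $\sum_{l\ge1}(\delta/2)^l\le\delta$, every nonempty region satisfies $\|\Delta_\Lambda\|_1\le2w\,c^{|\Lambda|-1}=2w\,|\Lambda|\,c_{|\Lambda|}$. Lemma \ref{lem:marg} then gives $\|\Delta\|_{W_1\mathrm{loc}}\le nw$.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} contains \cite[Theorem 4.1]{DKP}. The estimator and the distance are the same, and every $c>\sqrt{10}$ is allowed, with a constant independent of $c$. The bound \eqref{eq:N} implies the asymptotic rate \eqref{eq:old}, because $\ln\frac{2n}{\delta}\le\ln\frac1\delta+3\ln\frac1w\ln n$ as soon as $n\ge2$ and $w\le\frac12$.
\end{rem}

\section{Conclusions}\label{sec:concl}

The convergence of classical shadows in the local quantum $W_1$ distance follows from the two estimates \eqref{eq:mean} and \eqref{eq:tail} and a union bound. Ref.~\cite{DKP} asks whether the rate \eqref{eq:old} is optimal. Theorem \ref{thm:main} shows that it is not, since the factor $\log\frac1w$ can be dropped.

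We have not considered penalties with $c<\sqrt{10}$, nor the different estimator, based on Bell measurements, that is the subject of \cite[Theorem 4.2]{DKP}. In our proof the value $\sqrt{10}$ is dictated by the mean \eqref{eq:mean} alone: the fluctuations could be summed over all regions for any $c>3$.

\appendix

\section{Related works on the estimation of marginals}\label{app:related}

The variance identity in \eqref{eq:mean} is the usual formula for the mean squared error of linear tomography; see Scott \cite{Scott} and Zhu and Englert \cite[Eq.~(5)]{ZE}. The passage from the trace norm to the Hilbert--Schmidt norm is used in both \cite{Yu} and \cite{DKP}. The value $3^{|\Lambda|}$ in \eqref{eq:norms} appears in \cite{Sack,DKP}, where it bounds the summands in Bernstein's inequality, and \cite{DKP} also uses it as a deterministic bound beyond the cutoff. Giving smaller failure probabilities to larger regions is the familiar weighted union bound of statistical learning theory.

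Huang, Kueng, Torlai, Albert and Preskill \cite{HKTAP} already treat each marginal of $\hat\rho$ as an average of independent matrices. With the matrix Bernstein inequality, they show that $O\left(l\,12^l\,\epsilon^{-2}\log\frac n\delta\right)$ shadows estimate all the marginals on $l$ qubits to trace-norm error $\epsilon$. The base $12$ is too large to cover all regions when $c$ is close to $\sqrt{10}$.

Yu \cite{Yu} obtains $O\left(10^l\,\epsilon^{-2}\log\left(\binom nl/\delta\right)\right)$ for the same task; see also \cite{ADLY} for full tomography. His estimator uses equally many outcomes from each measurement setting of the region, so it differs from $\hat\rho_\Lambda$. He expands it in the Pauli basis and applies McDiarmid's inequality to the Hilbert--Schmidt error. In that norm the mean and the fluctuations grow at the same rate, and the union bound over the regions of size $l$ costs a further factor $l$. The penalties absorb this factor only at the price of a constant that diverges as $c$ decreases to $\sqrt{10}$. In \eqref{eq:tail} it is absorbed by $(10/9)^{l-1}$.

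\section{Auxiliary lemma}\label{app:lem}

\begin{lem}[McDiarmid's inequality \cite{McD}]\label{lem:McD}
Let $\xi_1,\ldots,\xi_N$ be independent random variables with finitely many values. Let $F=f(\xi_1,\ldots,\xi_N)$, where the real function $f$ changes by at most $b>0$ when any one argument is changed. Then, for every $t>0$,
\begin{equation}
\bP\left[F>\bE F+t\right]\le\exp\left(-\frac{2t^2}{Nb^2}\right).
\end{equation}
\end{lem}

\begin{proof}
Write $F-\bE F=\sum_{i=1}^ND_i$ with $D_i=\bE[F\,|\,\xi_1,\ldots,\xi_i]-\bE[F\,|\,\xi_1,\ldots,\xi_{i-1}]$. Given $\xi_1,\ldots,\xi_{i-1}$, the variable $D_i$ is centered and, by independence, lies in an interval of length $b$. The function $\varphi(\lambda)=\ln\bE[e^{\lambda D_i}\,|\,\xi_1,\ldots,\xi_{i-1}]$ thus has $\varphi(0)=\varphi'(0)=0$. Its second derivative is the variance of $D_i$ under the law reweighted by $e^{\lambda D_i}$, which is at most $b^2/4$. Hence $\varphi(\lambda)\le\lambda^2b^2/8$, and successive conditioning gives $\bE\,e^{\lambda(F-\bE F)}\le e^{N\lambda^2b^2/8}$. Markov's inequality with $\lambda=4t/(Nb^2)$ completes the proof.
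\end{proof}

\end{document}
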